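\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\title{The effect of correlation on the ruin probability\\ of two collaborating companies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two insurance companies, driven by correlated standard Brownian motions, use bounded transfer payments to minimize the probability that one of them is ruined. We ask which correlation serves them best if they start with equal endowments. We show that an exponentially weighted integral of the minimal ruin probability over the initial endowment does not depend on the correlation, whereas each of its tails is strictly increasing in the correlation. If each company can give away at most its own drift, the capital needed to avoid ruin therefore has the same mean for all correlations and increases in the convex order.

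Perfectly positive correlation is best exactly up to a critical endowment, and perfectly negative correlation is best for all large endowments. If each company is allowed to give away its whole drift or more, we find the critical endowment explicitly and show that just above it neither extreme is best. Under two conditions on the mean claim rate, the invariance and the ordering extend to common compound Poisson claims.
\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{l@{ : }p{9.5cm}}
{\itshape 2020 MSC} & Primary 91G05, 60E15, Secondary 93E20, 35B50.\\
{\itshape Keywords} & Ruin probabilities, Collaboration, Correlated Brownian motions, Convex order, Log-concavity, Maximum principle.
\end{tabular}
\end{center}

\section*{Introduction}

We study two insurance companies whose endowments are Brownian motions with unit variance and correlation $\rho$. The companies share a total drift $\bar\mu>0$, which they may redistribute at any time as long as neither drift falls below $-\delta$, where $\delta>-\bar\mu/2$. Grandits and Klein \cite{GK} show that for every $\rho$ the joint survival probability is maximized by the push-bottom strategy, which gives the poorer company as much drift as possible. This settles how to collaborate with a given partner. We ask which partner to choose: does correlation help or harm?

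Two classical principles give opposite answers. Without transfers the joint survival probability increases with $\rho$, by Slepian's inequality \cite{Slepian}. After a merger the survival probability decreases with $\rho$, because the variance of the total endowment grows. We show that under bounded transfers these two effects balance exactly. Let $\psi_\rho(x)$ be the minimal ruin probability if both companies start with the endowment $x$. Then
\[
\int_0^\infty e^{-2\delta z}\,\psi_\rho(z)\,dz=\frac1{\bar\mu+2\delta}\qquad\text{for all }\rho\in[-1,1],
\]
and for every $x>0$ the same integral over $(x,\infty)$ is strictly increasing in $\rho$. Thus correlation moves risk from small to large initial endowments, and no correlation is better than another one for all $x$.

We then fix $x$ and minimize $\psi_\rho(x)$ over $\rho$. For $\delta\ge0$, the value $\rho=1$ is best if and only if $x\le1/(\bar\mu+2\delta)$, and on an interval just above this level all best correlations lie strictly between $-1$ and $1$. For $\delta<0$ there is still a critical endowment, and we determine it up to a factor $\log2$. For every $\delta$ and all sufficiently large $x$, the best correlation is $-1$ and the worst is $1$.

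The proofs need no formula for the value function. The main step is to average the ruin probability over an exponentially distributed gap between the companies. After rescaling the gap, the average solves a boundary value problem in which $\rho$ enters through a single term of known sign, so that the maximum principle applies. This step also works if both companies pay common claims with a general size distribution.

The control problem goes back to McKean and Shepp \cite{McKeanShepp}, who solve it for $\rho=0$ and $\delta=0$. The value function is found for $\rho=0$ and $\delta<0$ in \cite{Grandits2019}, and for $\rho=1$ in \cite{GK}. Unequal and controlled volatilities are treated in \cite{Grandits2025} and \cite{AHK}, respectively. We are not aware of a comparison of different correlations in this problem. For uncontrolled risk processes there are many monotonicity results with respect to dependence, see for example \cite{Frostig} for aggregated claims and \cite{DFL} for separate lines. By time reversal, $\psi_\rho$ is related to a stationary reflected Brownian motion in a wedge, for which integral formulas \cite{FR} and, in special cases, finite sums of exponentials \cite{DM} are known. We do not use these formulas. The classical devices that we borrow are credited where they occur.

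\medskip
Section \ref{sec:model} contains the model and some basic estimates. The invariance and the ordering are derived in Section \ref{sec:order}. In Sections \ref{sec:plus} and \ref{sec:minus} we examine when $\rho=1$ and $\rho=-1$ are best. Common claims are added in Section \ref{sec:claims}.

\section{Model}\label{sec:model}

Let $\bar\mu>0$ and $\delta>-\bar\mu/2$, and let $W,\widehat W$ be standard Brownian motions with constant correlation $\rho\in[-1,1]$. The endowments are
\begin{equation}\label{model}
X_t=x+W_t+\int_0^tu_s\,ds,\qquad Y_t=y+\widehat W_t+\int_0^t(\bar\mu-u_s)\,ds,
\end{equation}
where the control $u$ is progressively measurable with values in $[-\delta,\bar\mu+\delta]$. Set
\[
V_\rho(x,y)=\sup_u\P[X_t>0,\ Y_t>0\text{ for all }t\ge0],\qquad\psi_\rho(x)=1-V_\rho(x,x).
\]
We call a correlation \emph{best} (\emph{worst}) for $x>0$ if it minimizes (maximizes) $\psi_\rho(x)$ over $[-1,1]$. Throughout we use the abbreviations
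\[
a=\frac{\bar\mu}2+\delta,\qquad b=\frac{\bar\mu}2,\qquad\lambda=2(a+b),\qquad v=\frac{1+\rho}2,\qquad w=\frac{1-\rho}2 .
\]
Note that $a,b>0$ and $v+w=1$.

\subsection{Reduction to a Reflected Brownian Motion}\label{sec:reduction}

The push-bottom strategy is admissible and optimal by Theorem 2.2 in \cite{GK}. We recall the reason, which is the comparison argument of \cite{IW}, because we need it again in Section \ref{sec:claims}. The processes $S=(X+Y)/2$ and $Z=(Y-X)/2$ have orthogonal martingale parts, $S$ is not affected by the control, and the drift of $Z$ lies in $[-a,a]$. Put $s=S_0$ and $r=|Z_0|$. By Tanaka's formula there are independent Brownian motions $B^{(1)},B^{(2)}$ such that
\[
S_t=s+bt+\sqrt v\,B^{(1)}_t
\]
and such that $|Z_t|-r-A_t$ is nondecreasing, where $A_t=\sqrt w\,B^{(2)}_t-at$. Hence
\[
|Z_t|\ge R_t:=\max\Big\{r+A_t,\ \max_{t'\le t}(A_t-A_{t'})\Big\},
\]
with equality for the push-bottom strategy. The process $R$ is a Brownian motion with drift $-a$ and variance $w$, reflected at zero, and $S_t-R_t\to\infty$ almost surely. Let
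\[
\tau=\inf\{t\ge0\colon R_t\ge S_t\},\qquad q(s,r)=\P_{s,r}[\tau<\infty],\qquad p(x,r)=q(x+r,r).
\]
Then $p(x,r)=1-V_\rho(x,x+2r)$ and $\psi_\rho(x)=p(x,0)$. In particular, $\psi_1(x)=e^{-2bx}$.

We have $\psi_\rho(x)=\P[M_\rho\ge x]$, where
\begin{equation}\label{M}
M_\rho=\max_{0\le t'\le t}\Big\{\sqrt w\,\big(B^{(2)}_t-B^{(2)}_{t'}\big)-a(t-t')-\sqrt v\,B^{(1)}_t-bt\Big\}.
\end{equation}
Both companies survive exactly if their common initial endowment exceeds $M_\rho$. We therefore call $M_\rho$ the \emph{required capital}.

\subsection{Basic Properties of the Ruin Probability}\label{sec:basic}

The definition of $R$ gives $p(x,r)=\P[\max\{M',M_\rho-r\}\ge x]$, where $M'=\max_t(A_t-S_t+s)$ is exponentially distributed with rate $\lambda$. Consequently, for $x,r,h\ge0$,
\begin{gather}
0\le p(x,r)-e^{-\lambda x}\le\psi_\rho(x+r),\label{far}\\
e^{-\lambda h}p(x,r)\le p(x+h,r)\le p(x,r+h)\le p(x,r).\label{mono}
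\end{gather}
The first inequality in \eqref{mono} follows from \eqref{far} and the strong Markov property at the first time when $S-R$ has dropped by $x$. By \eqref{mono}, $p$ is Lipschitz continuous, uniformly in $\rho$, and $e^{\lambda x}\psi_\rho(x)$ is nondecreasing in $x$.

By the law of large numbers the maximum in \eqref{M} can be restricted to a random compact set that does not depend on $\rho$. Thus $M_\rho$ is almost surely continuous in $\rho$, and $\psi_\rho(x)$ is jointly continuous on $[-1,1]\times[0,\infty)$. In particular, best and worst correlations exist. For $0<\varepsilon\le b/3$ the event that $|B_t^{(i)}|\le\varepsilon(1+t)$ for all $t$ and $i=1,2$ has positive probability and implies $M_\rho\le3\varepsilon$. Hence $0<\psi_\rho(x)<1$ for $x>0$.

Next we derive an exponential bound. The generator of $(S,R)$ multiplies $e^{-\zeta s+\theta r}$ by
\[
k(\zeta,\theta)=\frac v2\zeta^2-b\zeta+\frac w2\theta^2-a\theta .
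\]
For $\gamma\in(0,2b)$ let $n>0$ solve $n^2/2+an=b\gamma-\gamma^2/2$, so that $k(\gamma,-n)\le0$ for all $\rho$. Suppose that $\theta\ge\gamma$ and $k(\gamma,\theta)\le0$. The $r$-derivative of $e^{-\gamma s}(e^{\theta r}+\frac\theta ne^{-nr})$ vanishes at $r=0$, so this function of $(S,R)$ is a positive supermartingale. Since $R_\tau=S_\tau$, we obtain
\begin{equation}\label{expbound}
\E_{x,0}\big[e^{(\theta-\gamma)S_\tau};\,\tau<\infty\big]\le\Big(1+\frac\theta n\Big)e^{-\gamma x}.
\end{equation}
The choice $\theta=\gamma$ is always allowed. As $-2\delta<2b$, it shows that both $\psi_\rho(x)$ and $e^{-2\delta x}\psi_\rho(x)$ decay exponentially, uniformly in $\rho$.

Finally, let $|\rho|<1$. Then $q$ is of class $C^2$ on $\{0\le r<s\}$, its first and second derivatives are bounded on $\{s-r\ge\varepsilon\}$ for each $\varepsilon>0$, and
\begin{equation}\label{pde}
\frac v2q_{ss}+bq_s+\frac w2q_{rr}-aq_r=0,\qquad q_r(s,0)=0 .
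\end{equation}
To see this, put $\tilde q(s,z)=q(s,|z|)$. Under the push-bottom strategy $(S,Z)$ has the generator $\frac v2\partial_{ss}+b\partial_s+\frac w2\partial_{zz}-a\sign(z)\partial_z$. On a disc with closure in $\{|z|<s\}$, the Dirichlet problem for this operator with data $\tilde q$ has a continuous solution that lies in $W^{2,\ell}_{\rm loc}$ for all $\ell<\infty$, see Corollary 9.18 in \cite{GT}. By the It\^o--Krylov formula \cite[Section 2.10]{Krylov} and the strong Markov property this solution is $\tilde q$. So $\tilde q$ is of class $C^{1,\alpha}$ and even in $z$, whence $\tilde q_z(s,0)=0$. Then $\sign(z)\tilde q_z$ is H\"older continuous. The interior $W^{2,\ell}$ and Schauder estimates, applied on discs of a fixed radius, give the remaining claims.

\section{Comparing Different Correlations}\label{sec:order}

Let $|\rho|<1$. We measure the gap in units of $w$ and set $F(x,\xi)=p(x,w\xi)$. Since $q_s=F_x$ and $q_r=F_\xi/w-F_x$, equation \eqref{pde} becomes
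\begin{equation}\label{pdeF}
\cL_\rho F=0\quad\text{for }x>0,\ \xi\ge0,\qquad F_\xi(x,0)=wF_x(x,0),
\end{equation}
where
\[
\cL_\rho=\frac12\partial_{xx}-\partial_{x\xi}+(a+b)\partial_x+\frac1w\,\cG,\qquad\cG=\frac12\partial_{\xi\xi}-a\partial_\xi .
\]
The operator $\cL_\rho$ is elliptic because $0<w<1$. We cannot yet compare two correlations, because we do not control the sign of $\cG F$ and the boundary condition contains $w$. Both obstacles disappear for the average
\[
U(x,\xi)=\int_0^\infty2ae^{-2az}F(x,\xi+z)\,dz .
\]
The bounds on the derivatives allow us to differentiate under the integral. As $\cL_\rho$ has constant coefficients, $\cL_\rho U=0$ for $x>0$ and $\xi\ge0$. Integration by parts and \eqref{mono} yield
\begin{equation}\label{UF}
U_\xi=2a(U-F),\qquad\cG U=-aF_\xi\ge0 .
\end{equation}

We now evaluate $\cL_\rho U=0$ at $\xi=0$. There $\cG U/w=-aF_x$ by \eqref{pdeF}, and $U_{x\xi}=2a(U_x-F_x)$. This leaves
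\[
\tfrac12U_{xx}-\delta U_x+aF_x=0,
\]
so $U_x-2\delta U+2aF$ is constant along $\xi=0$. Since $U$ and $F$ tend to zero as $x\to\infty$, the derivative $U_x$ tends to this constant, which must therefore vanish. Hence
\begin{equation}\label{ode}
U_x(x,0)-2\delta U(x,0)=-2a\psi_\rho(x).
\end{equation}
Using $0\le U(x,0)\le\psi_\rho(x)$ and the decay of $e^{-2\delta x}\psi_\rho(x)$, we integrate \eqref{ode} and find
\begin{equation}\label{tail}
2a\int_x^\infty e^{-2\delta z}\psi_\rho(z)\,dz=e^{-2\delta x}U(x,0),\qquad x\ge0 .
\end{equation}
For $x=0$ the right-hand side equals $1$, whatever the correlation. Moreover, by \eqref{UF} we can write \eqref{ode} as
\begin{equation}\label{bc}
U_\xi=U_x+2bU\qquad\text{for }x>0,\ \xi=0,
\end{equation}
and this boundary condition does not involve $\rho$.

Now let $-1<\rho_1<\rho_2<1$. Denote the corresponding objects by $w_i,F_i,U_i$, and put $D=U_2-U_1$. By \eqref{UF},
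\begin{equation}\label{super}
\cL_{\rho_2}D=-\Big(\frac1{w_2}-\frac1{w_1}\Big)\cG U_1\le0 .
\end{equation}
The function $D$ is continuous on the closed quadrant, vanishes for $x=0$ and satisfies \eqref{bc}. By \eqref{far} it tends to zero as $x+\xi\to\infty$.

If $D$ took a negative value, it would attain a negative minimum. At a minimum point on $\xi=0$ we would have $D_x=0$ and thus $D_\xi=2bD<0$, which is impossible. An interior minimum would make $D$ a negative constant by the strong maximum principle, contradicting $D(0,\xi)=0$. Therefore $D\ge0$.

Furthermore, $D$ does not vanish identically. Otherwise \eqref{super} and \eqref{UF} would give $\partial_\xi F_1\equiv0$, and $\psi_{\rho_1}$ would be constant by \eqref{pdeF}. So $D>0$ in the open quadrant, again by the strong maximum principle. If $D(x,0)=0$ for some $x>0$, then $D_x(x,0)=0$, and \eqref{bc} gives $D_\xi(x,0)=0$. This contradicts Hopf's lemma \cite[Lemma 3.4]{GT}. Hence $D(x,\xi)>0$ for all $x>0$ and $\xi\ge0$.

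By dominated convergence the left-hand side of \eqref{tail} is continuous in $\rho\in[-1,1]$. Its constancy for $x=0$ and its strict monotonicity for $x>0$ thus extend to the closed interval. We have proved the following theorem.

\begin{theo}\label{thm:order}
Let $\bar\mu>0$ and $\delta>-\bar\mu/2$.
\begin{enumerate}
\item[(i)] For all $\rho\in[-1,1]$,
\begin{equation}\label{invariant}
\int_0^\infty e^{-2\delta z}\psi_\rho(z)\,dz=\frac1{\bar\mu+2\delta}.
\end{equation}
\item[(ii)] For every $x>0$ the map $\rho\mapsto\int_x^\infty e^{-2\delta z}\psi_\rho(z)\,dz$ is strictly increasing on $[-1,1]$.
\item[(iii)] Let $\mathcal E$ be exponentially distributed with rate $\bar\mu+2\delta$. For all $x>0$ and $\xi\ge0$ the map
\[
\rho\mapsto\E\big[V_\rho\big(x,\,x+(1-\rho)(\xi+\mathcal E)\big)\big]
\]
is strictly decreasing on $(-1,1)$.
\end{enumerate}
\end{theo}

By (i) and (ii), the difference $\psi_{\rho_2}-\psi_{\rho_1}$ takes both signs whenever $\rho_1\ne\rho_2$. In (iii), $(1-\rho)\mathcal E$ has the stationary law of $|X-Y|$ under the optimal strategy. So if the gap is in equilibrium and the endowment of the poorer company is given, correlation always harms.

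For a function $h\ge0$, Fubini's theorem gives
\[
\int_0^\infty h(z)\psi_\rho(z)\,dz=\int_0^\infty\int_{\{z\ge0\,:\,e^{2\delta z}h(z)>t\}}e^{-2\delta z}\psi_\rho(z)\,dz\,dt .
\]
If $e^{2\delta z}h(z)$ is monotone, the inner integrals run over half-lines or over intervals starting at zero, and Theorem \ref{thm:order} applies to each of them. The choice $h=1$ gives $\E[M_\rho]$. For $\delta=0$ the integral in (ii) is the stop-loss transform $\E[(M_\rho-x)^+]$. This yields the following statement.

\begin{cor}\label{cor}
Let $h\ge0$. If $e^{2\delta z}h(z)$ is nondecreasing (nonincreasing) in $z$, then $\int_0^\infty h\psi_\rho\,dz$ is nondecreasing (nonincreasing) in $\rho$. The mean required capital $\E[M_\rho]$ is strictly decreasing in $\rho$ if $\delta<0$, equal to $1/\bar\mu$ for all $\rho$ if $\delta=0$, and strictly increasing in $\rho$ if $\delta>0$. For $\delta=0$, $M_\rho$ increases with $\rho$ in the convex order.
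\end{cor}

\begin{remark}\label{rem:check}
For $\bar\mu=1$ and $\delta=0$ the known value functions give $\psi_0(x)=(1+2x)e^{-2x}$, see \cite{McKeanShepp}, and $\psi_1(x)=e^{-x}$. Both have integral $1$, and their tail integrals satisfy $(1+x)e^{-2x}<e^{-x}$ for $x>0$, in agreement with Theorem \ref{thm:order}.
\end{remark}

\section{When Perfectly Positive Correlation Is Best}\label{sec:plus}

To turn \eqref{invariant} into a pointwise comparison with $\psi_1(x)=e^{-2bx}$, we first show that $\psi_\rho$ is log-concave.

\subsection{Log-Concavity of the Ruin Probability}

We use the crossing of planar paths, in the spirit of the total positivity results in \cite{KM} and \cite{Fomin}. Fix $\rho\in[-1,1]$ and $h>0$, and suppose that for some $0<x_1<x_2$ and some $\Lambda$,
\[
\frac{\psi_\rho(x_1+h)}{\psi_\rho(x_1)}<\Lambda<\frac{\psi_\rho(x_2+h)}{\psi_\rho(x_2)} .
\]
Then $\Delta(x,r)=p(x+h,r)-\Lambda p(x,r)$ satisfies $\Delta(x_1,0)<0<\Delta(x_2,0)$. The process $\Delta(S-R,R)$, stopped at $\tau$, is a bounded continuous martingale that tends to zero on $\{\tau=\infty\}$. Start $(S,R)$ at $(x_i,0)$ and stop the martingale also at its first zero. The limit has nonzero mean. So with positive probability $\tau$ is finite and the martingale keeps its sign on $[0,\tau]$.

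Hence the closed quadrant contains a path from $(x_1,0)$ to a point $(0,r_1)$ along which $\Delta<0$, and a path from $(x_2,0)$ to a point $(0,r_2)$ along which $\Delta>0$. The function $\Delta(0,r)=p(h,r)-\Lambda$ is nonincreasing, so $r_2<r_1$. The endpoints thus lie on the boundary of the quadrant in the order $(x_2,0)$, $(x_1,0)$, $(0,r_2)$, $(0,r_1)$. The two paths must meet, which is a contradiction.

It follows that $\psi_\rho(x+h)/\psi_\rho(x)$ is nonincreasing in $x$ for every $h>0$. As $\psi_\rho$ is continuous, $\log\psi_\rho$ is concave.

\subsection{The Crossing Point}

For $\rho<1$ consider the concave function
\[
g_\rho(x)=\log\frac{\psi_\rho(x)}{\psi_1(x)}=\log\psi_\rho(x)+2bx .
\]
We have $g_\rho(0)=0$, and \eqref{invariant} reads
\begin{equation}\label{gint}
\int_0^\infty2a\,e^{g_\rho(x)-2ax}\,dx=1 .
\end{equation}
By Theorem \ref{thm:order}\,(ii), $g_\rho$ does not vanish identically, so it takes both signs. By concavity there is a unique $x(\rho)>0$ such that $g_\rho>0$ on $(0,x(\rho))$ and $g_\rho<0$ on $(x(\rho),\infty)$. The continuity of $\psi_\rho(x)$ in $\rho$ implies that $x(\rho)$ is continuous on $[-1,1)$.

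By \eqref{mono} all slopes of $g_\rho$ are at least $2b-\lambda=-2a$. A supporting line at $x(\rho)$ therefore gives $g_\rho(x)\le\ell\,(x(\rho)-x)$ for some $\ell\in(0,2a]$. Inserting this into \eqref{gint} we obtain
\begin{equation}\label{log2}
x(\rho)\ge\frac1\ell\log\Big(1+\frac\ell{2a}\Big)\ge\frac{\log2}{2a}.
\end{equation}

For $\delta\ge0$ we can do better, by a classical argument for distributions with increasing failure rate, see Chapter 2 of \cite{BP}. The function $G(x)=e^{-2\delta x}\psi_\rho(x)=e^{g_\rho(x)-2ax}$ is log-concave, with $G(0)=1$ and $G<1$ on $(0,\infty)$. It thus decreases strictly and continuously to zero. Let $T$ be a random variable with $\P[T>x]=G(x)$. Then $\E[T]=1/(2a)$ by \eqref{gint}, and $G(T)$ is uniformly distributed. Hence
\[
\E[g_\rho(T)]=\E[\log G(T)]+2a\E[T]=0 .
\]
Since $T$ has support $[0,\infty)$ and $g_\rho$ is not affine, Jensen's inequality is strict and gives $g_\rho(1/(2a))>0$. Therefore
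\begin{equation}\label{jensen}
x(\rho)>\frac1{2a}\qquad\text{for }\delta\ge0\text{ and }\rho<1 .
\end{equation}

\subsection{Correlations Close to One}

We now show that for every $\delta>-\bar\mu/2$ and $x>0$,
\begin{equation}\label{slope}
\limsup_{\rho\uparrow1}\frac{g_\rho(x)}w\le2b\Big(\frac1{2a}-x\Big).
\end{equation}
Let $|\rho|<1$, $\zeta=2b/v$ and $f(x)=e^{\zeta x}\psi_\rho(x)$. The probability that $S$ ever drops by $x$ is $e^{-\zeta x}$, so $f\ge1$. Being log-concave and bounded below by $1$, the function $f$ is nondecreasing. With $\kappa=\zeta+2\delta=2a+2bw/v$, identity \eqref{invariant} becomes
\[
\int_0^\infty\kappa e^{-\kappa z}\big(f(z)-1\big)\,dz=\frac\kappa{2a}-1=\frac{bw}{av}.
\]
Consequently, for every $\varepsilon>0$,
\begin{equation}\label{feps}
f(\varepsilon)-1\le e^{\kappa\varepsilon}\,\frac{bw}{av}.
\end{equation}

Next we check that $f$ hardly grows beyond $\varepsilon$. Fix $0<\varepsilon<x$, start $(S,R)$ at $(x,0)$, and let $\sigma$ be the first time when $S=\varepsilon$. On $\{\tau<\sigma\}$ we have $S_\tau>\varepsilon$. For small $w$ we may take $\gamma=b$ and $\theta=a/w$ in \eqref{expbound} and get
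\[
\P_{x,0}[\tau<\sigma]\le\Big(1+\frac a{wn}\Big)e^{-(a/w-b)\varepsilon}=o(w).
\]
Since $k(a/\sqrt w,a/w)\le0$, the process $\exp(-aS/\sqrt w+aR/w)$ is a supermartingale until $R$ hits zero. It is at least $1$ when $R\ge S$, so its initial value bounds the probability of ruin up to that hitting time. From then on, $R$ coincides with the reflected process started at zero. Hence
\[
q(\varepsilon,r)\le\psi_\rho(\varepsilon)+e^{-a\varepsilon/\sqrt w}\,e^{ar/w},\qquad r\ge0 .
\]
If $R_0=0$, then $R_t$ has the law of $\max_{t'\le t}A_{t'}$, which is dominated by an exponential variable with rate $2a/w$. So $\E[e^{aR_t/w}]\le2$. As $R$ is independent of $\sigma$, the strong Markov property gives
\[
\psi_\rho(x)\le\P_{x,0}[\tau<\sigma]+e^{-\zeta(x-\varepsilon)}\big(\psi_\rho(\varepsilon)+2e^{-a\varepsilon/\sqrt w}\big),
\]
that is, $f(x)\le f(\varepsilon)+o(w)$. Together with \eqref{feps} this yields
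\[
g_\rho(x)=\log f(x)-\frac{2bw}v\,x\le e^{\kappa\varepsilon}\frac{bw}{av}-\frac{2bw}v\,x+o(w).
\]
We divide by $w$, let $w\to0$ and then $\varepsilon\to0$, and arrive at \eqref{slope}.

It follows that $\limsup_{\rho\uparrow1}x(\rho)\le1/(2a)$. In particular, the continuous function $x(\rho)$ is bounded on $[-1,1)$. Combining this with \eqref{log2} and \eqref{jensen}, we obtain the next result.

\begin{theo}\label{thm:plus}
Let $\bar\mu>0$ and $\delta>-\bar\mu/2$.
\begin{enumerate}
\item[(i)] The function $\psi_\rho$ is log-concave for every $\rho\in[-1,1]$. For $\rho<1$ there is a unique $x(\rho)>0$ such that $\psi_1<\psi_\rho$ on $(0,x(\rho))$ and $\psi_1>\psi_\rho$ on $(x(\rho),\infty)$.
\item[(ii)] The correlation $1$ is best for $x>0$ if and only if $x\le\underline x:=\inf_{\rho<1}x(\rho)$, and it is worst if and only if $x\ge\overline x:=\sup_{\rho<1}x(\rho)$. We have $\overline x<\infty$ and
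\[
\frac{\log2}{\bar\mu+2\delta}\le\underline x\le\frac1{\bar\mu+2\delta}.
\]
\item[(iii)] If $\delta\ge0$, then
\[
\underline x=\frac1{\bar\mu+2\delta}<x(-1).
\]
For $0<x\le\underline x$ the only best correlation is $1$. For $\underline x<x\le x(-1)$ every best correlation lies in $(-1,1)$.
\end{enumerate}
\end{theo}

\begin{remark}
Part (iii) does not extend to all negative $\delta$, and the constant $\log2$ in (ii) is optimal. Indeed, for $\delta<0$ the value function of \cite{Grandits2019} gives
\[
\psi_0(x)=\frac{4b\,e^{-\lambda x}-\lambda\,e^{-4bx}}{4b-\lambda}.
\]
Fix $b$ and $t>0$ and let $a\downarrow0$. At $x=t/(2a)$ the ratio $\psi_0/\psi_1$ tends to $2e^{-t}$. Hence $(\bar\mu+2\delta)\,x(0)\to\log2$ as $\delta\downarrow-\bar\mu/2$.
\end{remark}

\section{When Perfectly Negative Correlation Is Best}\label{sec:minus}

In this section we show that $\rho=-1$ beats all other correlations simultaneously once $x$ is large. The difficulty lies in correlations close to $-1$. We handle them with alternating sums of exponentials obtained by repeated reflection, as in \cite{Doob} and \cite{DM}.

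Let $\rho<1$. Starting from $n_0=\eta_0=0$ and $d_1=1$, define for $j\ge1$, as long as $n_j>0$,
\begin{gather*}
\theta_j=n_{j-1}+\lambda-2v\eta_{j-1},\qquad n_j=\theta_j-\frac{2a}w,\qquad\zeta_j=\eta_{j-1}+\theta_j,\qquad\eta_j=\zeta_j+n_j,\\
d_{j+1}=d_j\,\frac{\theta_j}{n_j},\qquad C_j=d_j+d_{j+1}.
\end{gather*}
The two roots of $\theta\mapsto k(\eta+\theta,\theta)$ add up to $\lambda-2v\eta$, and those of $\theta\mapsto k(\zeta,\theta)$ add up to $2a/w$. Starting from $k(0,0)=0$, induction gives $k(\zeta_j,\theta_j)=k(\zeta_j,-n_j)=0$. Note that $\zeta_1=\lambda$.

Suppose that $n_1,\dots,n_N>0$. Then $d_1,\dots,d_{N+1}>0$ and $0<\theta_j\le\zeta_j$ for $j\le N$. The function
\[
H(s,r)=\sum_{j=1}^N(-1)^{j-1}e^{-\zeta_js}\big(d_je^{\theta_jr}+d_{j+1}e^{-n_jr}\big)
\]
solves \eqref{pde}, is bounded on $\{0\le r\le s\}$ and tends to zero as $s-r\to\infty$. On $s=r$ the sum telescopes to $1+(-1)^{N-1}d_{N+1}e^{-\eta_Nr}$. By optional stopping,
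\begin{equation}\label{alt}
\sum_{j=1}^N(-1)^{j-1}C_je^{-\zeta_jx}\quad
\begin{cases}\ge\psi_\rho(x),&N\text{ odd},\\ \le\psi_\rho(x),&N\text{ even}.\end{cases}
\end{equation}
We mark the values for $v=0$, that is $\rho=-1$, by a superscript $0$. They are
\[
n_j^0=2bj,\qquad\zeta_j^0=2j(a+bj),\qquad d^0_{j+1}=\prod_{i=1}^j\Big(1+\frac a{bi}\Big).
\]
In this case \eqref{alt} holds for all $N$, and $C_j^0$ grows polynomially in $j$.

We first treat small $v>0$. Below, $K$ denotes constants that depend only on $a$ and $b$. The recursion gives
\[
n_j-n_{j-1}=2b-\frac{2av}w-2v\eta_{j-1},\qquad\eta_j-\eta_{j-1}=2n_j+\frac{2a}w .
\]
Let $v\le1/16$. If $n_1,\dots,n_{j-1}>0$, then $n_i\le2bi$ and $0\le\eta_i\le Ki^2$ for $i<j$, and therefore $0\le2bj-n_j\le Kvj^3$. By induction there is $v_0\in(0,1/16]$ such that this estimate and $n_j\ge bj$ hold whenever $v\le v_0$ and $j\le v^{-1/4}$. In this range it follows that
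\[
|\zeta_j-\zeta_j^0|\le Kvj^4,\qquad\Big|\frac{\theta_j}{n_j}-1-\frac a{bj}\Big|\le Kvj,\qquad|C_j-C_j^0|\le Kvj^2C_j^0 .
\]
For $j\ge2$ we have $\zeta_j^0\ge\lambda+\frac32bj^2$. After decreasing $v_0$ we thus also have $\zeta_j\ge\lambda+bj^2$ for $2\le j\le v^{-1/4}$. For these $j$ and $x\ge1$,
\begin{equation}\label{term}
\big|C_je^{-\zeta_jx}-C_j^0e^{-\zeta_j^0x}\big|\le Kvj^4C_j^0\,x\,e^{-(\lambda+bj^2)x}.
\end{equation}
The leading coefficients satisfy
\begin{equation}\label{lead}
C_1-C_1^0=\frac\lambda{2b-2av/w}-\frac\lambda{2b}\ge\frac{\lambda a}{2b^2}\,v .
\end{equation}
Let $N$ be the largest even integer not exceeding $v^{-1/4}$. Using \eqref{alt}, we bound $\psi_\rho$ from below by $N$ terms and $\psi_{-1}$ from above by $N+1$ terms. Since $16v(N+1)^4\ge1$, the extra term is at most the right-hand side of \eqref{term} with $j=N+1$. Hence, for $0<v\le v_0$ and $x\ge1$,
\[
e^{\lambda x}\big(\psi_\rho(x)-\psi_{-1}(x)\big)\ge v\bigg(\frac{\lambda a}{2b^2}-Kx\sum_{j\ge2}j^4C_j^0e^{-bj^2x}\bigg).
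\]
The bracket does not depend on $v$ and is positive for all large $x$.

It remains to consider $\rho\in[\rho_0,1]$, where $\rho_0=2v_0-1$. By \eqref{mono}, $e^{\lambda x}\psi_\rho(x)$ increases to a limit $L(\rho)\in[1,\infty]$ as $x\to\infty$. Since $\lambda+2\delta=4a$, we also have
\[
L(\rho)=\lim_{x\to\infty}4a\,e^{4ax}\int_x^\infty e^{-2\delta z}\psi_\rho(z)\,dz ,
\]
so $L$ is nondecreasing by Theorem \ref{thm:order}. From \eqref{alt} with $N=2$ and \eqref{lead} we get $L(\rho_0)>C_1^0$. The relatively open sets $\{\rho\in[\rho_0,1]\colon e^{\lambda x}\psi_\rho(x)>C_1^0\}$ therefore increase with $x$ and cover $[\rho_0,1]$. By compactness they equal $[\rho_0,1]$ for all large $x$. On the other hand, $e^{\lambda x}\psi_{-1}(x)\le C_1^0$ by \eqref{alt} with $N=1$. The two ranges of $\rho$ together give the following theorem.

\begin{theo}\label{thm:minus}
Let $\bar\mu>0$ and $\delta>-\bar\mu/2$. There is $\hat x<\infty$, depending only on $\bar\mu$ and $\delta$, such that $\psi_{-1}(x)<\psi_\rho(x)$ for all $x\ge\hat x$ and all $\rho\in(-1,1]$.
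\end{theo}

\begin{remark}
Let $\bar\mu=1$ and $\delta=0$. For $\rho=-1$ the bounds in \eqref{alt} are the partial sums of $3e^{-2x}-5e^{-6x}+7e^{-12x}-\dots$, and they show that $1.07<x(-1)<1.08$. So $\rho=1$ is best for $x\le1$, and neither extreme is best for $1<x\le1.07$. Remark \ref{rem:check} gives $x(0)\approx1.256$, while $x(\rho)\to1$ as $\rho\uparrow1$. The crossing point is thus not monotone in $\rho$. We do not know whether $\psi_{\rho_1}$ and $\psi_{\rho_2}$ cross exactly once for all $\rho_1<\rho_2<1$.
\end{remark}

\section{Common Claims}\label{sec:claims}

We finally extend Theorem \ref{thm:order} to companies that also share a stream of claims equally. We subtract the same compound Poisson process from both endowments in \eqref{model}. It is independent of $(W,\widehat W)$ and has a finite L\'evy measure $\nu$ on $(0,\infty)$. The controls may depend on past claims. Put $\bar\nu(z)=\nu((z,\infty))$ and $m=\int_0^\infty\bar\nu(z)\,dz$, and assume that
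\begin{equation}\label{assume}
m<b,\qquad\delta+m>0 .
\end{equation}
The first inequality is the net profit condition. By the second there is a unique $\beta>0$ with
\begin{equation}\label{beta}
\beta=2\delta+2\int_0^\infty e^{-\beta z}\bar\nu(z)\,dz .
\end{equation}
We keep the previous notation and set $p(x,r)=1$ for $x\le0$.

The claims affect $S$ but not $Z$. A Brownian motion and a compound Poisson process with respect to the same filtration are independent, so the argument of Section \ref{sec:reduction} shows that the push-bottom strategy is still optimal. The law of $M'$ still does not depend on $\rho$, and \eqref{far} holds with $\P[M'\ge x]\ge e^{-\lambda x}$ in place of $e^{-\lambda x}$. The inequalities \eqref{mono} follow as before. As $m<b$, so do the continuity in $\rho$ and the convergence $\psi_\rho(x)\to0$ as $x\to\infty$.

Let $|\rho|<1$. In the regularity argument we also stop at the first claim. This adds the killing rate $\bar\nu(0)$ and the bounded Lipschitz source $\int\tilde q(s-y,z)\,\nu(dy)$ to the Dirichlet problem and does not change the conclusion. Thus $F$ and $U$ solve
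\[
\cL_\rho U+\int\big(U(x-z,\xi)-U(x,\xi)\big)\,\nu(dz)=0,
\]
and \eqref{UF} and the boundary condition in \eqref{pdeF} remain valid. At $\xi=0$ the integral is the derivative of $-\bar\nu*U$, where $(\bar\nu*U)(x)=\int_0^\infty U(x-z,0)\bar\nu(z)\,dz$ tends to zero as $x\to\infty$. Hence \eqref{ode} and \eqref{bc} become
\begin{equation}\label{jumpbc}
U_x-2\delta U-2\,\bar\nu*U=-2a\psi_\rho,\qquad U_\xi=U_x+2bU-2\,\bar\nu*U\qquad(x>0,\ \xi=0).
\end{equation}
We multiply the first equation by $e^{-\beta x}$ and integrate over $(0,\infty)$. By \eqref{beta} the terms containing $\int_0^\infty e^{-\beta x}U(x,0)\,dx$ cancel. Since $U=1$ for $x\le0$, we are left with
\begin{equation}\label{jumpinv}
2a\int_0^\infty e^{-\beta x}\psi_\rho(x)\,dx=1+2\int_0^\infty e^{-\beta x}\int_x^\infty\bar\nu(z)\,dz\,dx=\frac{2(\delta+m)}\beta .
\end{equation}

For $-1<\rho_1<\rho_2<1$ let again $D=U_2-U_1$. It vanishes for $x\le0$ and at infinity. Suppose that it has a negative minimum $D_*$. At a minimum point on $\xi=0$, \eqref{jumpbc} would give $D_\xi\le2(b-m)D_*<0$, which is impossible. In the interior we have $(\cL_{\rho_2}-\bar\nu(0))(D-D_*)\le0$, so the strong maximum principle excludes a minimum point there. Thus $D\ge0$, and then $(\cL_{\rho_2}-\bar\nu(0))D\le0$. As in Section \ref{sec:order}, $D$ does not vanish identically and is positive in the open quadrant. At a zero $(x,0)$ with $x>0$ we would have $D_\xi=-2\,\bar\nu*D\le0$, contradicting Hopf's lemma. So $D(x,0)>0$ for $x>0$.

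Put $I(x)=\int_{-\infty}^xe^{-\beta z}D(z,0)\,dz$, which is nondecreasing. The first equation in \eqref{jumpbc} and \eqref{beta} give, for $x>0$,
\[
2a\int_0^xe^{-\beta z}(\psi_{\rho_1}-\psi_{\rho_2})(z)\,dz=e^{-\beta x}D(x,0)+2\int_0^\infty e^{-\beta z}\bar\nu(z)\big(I(x)-I(x-z)\big)\,dz>0 .
\]
We combine this with \eqref{jumpinv}, include $\rho=\pm1$ by continuity, and obtain our last result.

\begin{theo}
In the model with common claims let $\delta>-\bar\mu/2$, assume \eqref{assume}, and let $\beta>0$ solve \eqref{beta}. Then
\[
\int_0^\infty e^{-\beta z}\psi_\rho(z)\,dz=\frac{2(\delta+m)}{\beta\,(\bar\mu+2\delta)}\qquad\text{for all }\rho\in[-1,1],
\]
and for every $x>0$ the map $\rho\mapsto\int_x^\infty e^{-\beta z}\psi_\rho(z)\,dz$ is strictly increasing on $[-1,1]$.
\end{theo}

\begin{thebibliography}{99}\small

\bibitem{AHK} S.~Ankirchner, R.~Hesse and M.~Klein. On the joint survival probability of two collaborating firms. \emph{J. Appl. Probab.} 61, 2024.

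\bibitem{BP} R.~E. Barlow and F.~Proschan. \emph{Mathematical Theory of Reliability}. Wiley, 1965.

\bibitem{DFL} M.~Denuit, E.~Frostig and B.~Levikson. Supermodular comparison of time-to-ruin random vectors. \emph{Methodol. Comput. Appl. Probab.} 9, 2007.

\bibitem{DM} A.~B. Dieker and J.~Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. \emph{Electron. Commun. Probab.} 14, 2009.

\bibitem{Doob} J.~L. Doob. Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Ann. Math. Statist.} 20, 1949.

\bibitem{Fomin} S.~Fomin. Loop-erased walks and total positivity. \emph{Trans. Amer. Math. Soc.} 353, 2001.

\bibitem{FR} S.~Franceschi and K.~Raschel. Integral expression for the stationary distribution of reflected Brownian motion in a wedge. \emph{Bernoulli} 25, 2019.

\bibitem{Frostig} E.~Frostig. Ordering ruin probabilities for dependent claim streams. \emph{Insurance Math. Econom.} 32, 2003.

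\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{Grandits2019} P.~Grandits. On the gain of collaboration in a two dimensional ruin problem. \emph{Eur. Actuar. J.} 9, 2019.

\bibitem{Grandits2025} P.~Grandits. A singularly perturbed ruin problem for a two-dimensional Brownian motion in the positive quadrant. \emph{J. Appl. Probab.} 62, 2025.

\bibitem{GK} P.~Grandits and M.~Klein. Ruin probability in a two-dimensional model with correlated Brownian motions. arXiv:2004.13601, 2020.

\bibitem{IW} N.~Ikeda and S.~Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. \emph{Osaka J. Math.} 14, 1977.

\bibitem{KM} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9, 1959.

\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

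\bibitem{McKeanShepp} H.~P. McKean and L.~A. Shepp. The advantage of capitalism vs.\ socialism depends on the criterion. \emph{J. Math. Sci.} 139, 2006.

\bibitem{Slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 1962.

\end{thebibliography}

\end{document}
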